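\documentclass[a4paper,12pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[margin=2cm]{geometry}
\usepackage{enumerate}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\gra}{gra}
\DeclareMathOperator{\rank}{rank}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bt}{\mathbf{t}}

\title{Minimal lifting for linear convergence of variable stepsize resolvent splitting under an error bound}
\author{Claude}
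\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We determine how many vectors a resolvent splitting algorithm must store to converge linearly to a zero of the sum of $N\geq3$ maximally monotone operators under a linear error bound. The Malitsky--Tam algorithm does so with $N-1$ vectors. We construct a strongly monotone problem on a separable Hilbert space, with a global error bound, on which $N-2$ vectors do not suffice. The result covers every algorithm that starts at the origin and uses linear combinations and a bounded number of resolvent evaluations per iteration. Its stepsizes and coefficients are unrestricted and may be chosen adaptively. For Lipschitz continuous, strongly monotone operators, the answer depends on the stepsizes: one vector suffices if they may decay geometrically, whereas $N-1$ are needed if they stay bounded away from zero. If the coefficients are bounded as well, the best rate with $d$ vectors, $3\leq d\leq N-2$, is $\exp(-\Theta(\sqrt n))$.
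\end{abstract}

\section{Introduction}

Let $A_1,\dots,A_N$ be maximally monotone operators on a real Hilbert space $\HH$. \emph{Resolvent splitting} algorithms solve the inclusion
\begin{equation}\label{eq:problem}
\text{find }x\in\HH\text{ such that }0\in(A_1+\dots+A_N)x
\end{equation}
using only linear combinations and the resolvents of the individual operators. Most of them take the form
\begin{equation}\label{eq:stationary}
\bx_{n+1}=T\bx_n\quad\forall n\in\NN,
\end{equation}
where $T\colon\HH^d\to\HH^d$. The number $d$ of vectors carried from one iteration to the next is called the \emph{lifting}.

For instance, the Douglas--Rachford algorithm \cite{LM} treats $N=2$ with $d=1$. Ryu \cite{Ryu} proved that $d=1$ is impossible for $N=3$. Malitsky and Tam \cite{MT} then showed that \emph{frugal} splittings, which evaluate each resolvent once per iteration, must have $d\geq N-1$, and they gave an algorithm attaining this value. Their bound was extended to resolvents with unequal parameters in \cite{ABT}, and an analogue for splittings with forward evaluations is given in \cite{MBG}.

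These lower bounds concern a single operator $T$ whose fixed points encode the solutions of \eqref{eq:problem}. They do not apply when the operator in \eqref{eq:stationary} changes with $n$. Indeed, under suitable assumptions, products of resolvents with vanishing stepsizes solve \eqref{eq:problem} while storing a number of vectors that is independent of $N$ \cite{Passty,Bertsekas}.

A systematic way to vary the stepsize, called \emph{relocation}, was introduced by Atenas, Bauschke, Dao and Tam \cite{ABDT}; see also \cite{ADT}. Atenas, Simi and Tam \cite{AST} proved that relocated iterations converge $R$-linearly under a linear error bound, provided the stepsizes converge $R$-linearly and the relocation is sufficiently regular. Building on \cite{ST}, they deduced linear convergence of a variable stepsize Malitsky--Tam algorithm under Lipschitz continuity and strong monotonicity. That algorithm inherits the lifting $N-1$ of its stationary counterpart, although the argument for the minimality of this value no longer applies. This raises the following question: once the stepsizes are free to vary, how much lifting does linear convergence require?

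Memory has also been studied in other models of optimization. Marsden, Sharan, Sidford and Valiant \cite{MSSV}, and more recently Menart, Nikolov and Shamir \cite{MNS}, prove tradeoffs between subgradient queries and bits of memory as the dimension grows. Vernimmen, Glineur, Goujaud and Taylor \cite{VGGT} characterize the number of vectors needed to implement a given fixed-step first-order method. Lower bounds for proximal oracles with arbitrary stepsizes and unlimited memory are due to Woodworth and Srebro \cite{WS}.

In this paper, we show that under a linear error bound the answer is exactly $N-1$. We consider algorithms that start at the origin and perform a bounded number of resolvent evaluations per iteration. They need not be frugal, stationary or nonexpansive, and their stepsizes and coefficients may be chosen in any way. For each $N\geq3$, we construct one strongly monotone problem, with a global error bound, on which no such algorithm with $d\leq N-2$ converges $R$-linearly (Theorem~\ref{t:main}). The problem is infinite-dimensional. In finite dimensions, it follows that no deterministic method of this kind that adapts through inner products has a dimension-free linear rate (Corollary~\ref{c:finite}).

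Under the Lipschitz continuity and strong monotonicity assumptions of \cite[Corollary~5.5]{AST}, the answer is different. Geometrically decaying stepsizes give linear convergence with $d=1$ (Proposition~\ref{p:upper}). Very small stepsizes cannot be avoided, however: on some problem of this class, linear convergence with $d\leq N-2$ forces a stepsize of at most $\exp(-n^c)$ by iteration $n$, for some $c>0$ and infinitely many $n$. With bounded coefficients and stepsizes bounded away from zero, the optimal rate for $3\leq d\leq N-2$ is $\exp(-\Theta(\sqrt n))$ (Theorem~\ref{t:lipschitz} and Proposition~\ref{p:upper}). All of our lower bounds are for monotone inclusions, and we do not claim them for convex minimization.

As in classical complexity lower bounds \cite{Nesterov,WS,CDHS}, our problem consists of levels that can only be discovered one after another. Here, reaching a new level requires all $N$ operators to be evaluated accurately on all earlier levels. On a recently discovered level, the outputs are rational functions of low degree in an auxiliary parameter, and a removable singularity argument shows that their differences stay away from rank $N-2$. A comparison of several levels shows that this is incompatible with quickly producing all $N$ evaluations from $N-2$ stored vectors. The last step is a quantitative counterpart of the dimension count in \cite[Theorem~3.3]{MT}.

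Section~\ref{s:prelim} defines the class of algorithms and the error bound, and Section~\ref{s:construction} constructs the operators. The main result is proved in Section~\ref{s:main}. Section~\ref{s:lipschitz} treats Lipschitz continuous operators, and Section~\ref{s:conclusion} lists some open questions.

\section{Preliminaries}\label{s:prelim}

We follow \cite{BC} for the standard terminology of monotone operator theory. The graph of an operator $A$ is denoted $\gra A$. For a maximally monotone $A$ and a \emph{stepsize} $\gamma>0$, the resolvent is $J_{\gamma A}:=(\Id+\gamma A)^{-1}$. A sequence $(p_n)_{n\in\NN}$ converges \emph{$R$-linearly} to $x^*$ if $\|p_n-x^*\|\leq Cr^n$ for some $C>0$, some $r\in(0,1)$ and all $n\in\NN:=\{0,1,\dots\}$. We fix $N\geq3$.

\begin{definition}[Run of a resolvent splitting]\label{d:run}
Let $d,q\geq1$ be integers. A \emph{run with lifting $d$} for \eqref{eq:problem} starts from $\bx_0=0\in\HH^d$, and its iteration $n\in\NN$ has the following form.
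\begin{enumerate}[(i)]
\item At most $q$ \emph{evaluations} $y=J_{\gamma A_i}u$ are performed. In each of them, the index $i$ and the stepsize $\gamma>0$ are arbitrary, and the input $u$ is a linear combination of the entries of $\bx_n$ and the earlier outputs $y$ of this iteration.
\item The entries of $\bx_{n+1}\in\HH^d$ and an \emph{estimate} $p_n\in\HH$ are formed as linear combinations of the entries of $\bx_n$ and the outputs of this iteration.
\end{enumerate}
\end{definition}

\begin{remark}
Definition~\ref{d:run} does not say how the indices, stepsizes and coefficients are selected. They may be adaptive or random, or depend on complete knowledge of the operators. Memory within an iteration is not restricted. The bound $q$ is arbitrary but independent of $n$. Some such bound is needed, since otherwise a single iteration could contain arbitrarily many steps of an algorithm with larger lifting. When started at the origin, the relocated Malitsky--Tam algorithm of \cite{ABDT,AST} is a run with $d=N-1$ and $q=N+1$.
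\end{remark}

We state the error bound in terms of the problem, so that it does not refer to a particular algorithm.

\begin{definition}[Regular problem]\label{d:regular}
Problem \eqref{eq:problem} is \emph{$\kappa$-regular} if there are $x^*\in\HH$ and $g_i\in A_ix^*$ with $\sum_ig_i=0$ such that, for all $(y_i,a_i)\in\gra A_i$, $i=1,\dots,N$,
\begin{equation}\label{eq:regular}
\sum_{i=1}^N\bigl(\|y_i-x^*\|+\|a_i-g_i\|\bigr)\leq\kappa\mathcal R,\quad\text{where}\quad\mathcal R:=\Bigl\|\sum_{i=1}^Na_i\Bigr\|+\sum_{i=1}^{N-1}\|y_{i+1}-y_i\|.
\end{equation}
It is \emph{regular} if this holds for some $\kappa>0$.
\end{definition}

In this case, $x^*$ is the unique solution of \eqref{eq:problem}. We also record that $\sum_ig_i=0$ alone implies
\begin{equation}\label{eq:pairing}
\begin{aligned}
\sum_i\langle y_i-x^*,a_i-g_i\rangle&=\sum_i\langle y_i-y_N,a_i-g_i\rangle+\Bigl\langle y_N-x^*,\sum_ia_i\Bigr\rangle\\
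&\leq\mathcal R\Bigl(\|y_N-x^*\|+\sum_i\|a_i-g_i\|\Bigr).
\end{aligned}
\end{equation}

For $\theta\in(0,1)$ and $\gamma>0$, the Malitsky--Tam operator maps $\bx=(x^1,\dots,x^{N-1})\in\HH^{N-1}$ to $T_\gamma\bx:=\bx+\theta(y_2-y_1,\dots,y_N-y_{N-1})$, where
\begin{equation}\label{eq:MT}
\left\{\begin{aligned}
y_1&=J_{\gamma A_1}x^1,\\
y_i&=J_{\gamma A_i}(y_{i-1}+x^i-x^{i-1})\quad\text{for }1<i<N,\\
y_N&=J_{\gamma A_N}(y_1+y_{N-1}-x^{N-1}).
\end{aligned}\right.
\end{equation}
It is $\theta$-averaged \cite[Lemma~4.3]{MT}. The next proposition shows that regularity implies uniform linear regularity of these operators in the sense of \cite[Definition~3.1]{AST}. The passage from this property to a linear rate is standard; see \cite{BNP,AST}.

\begin{proposition}\label{p:MT}
Suppose \eqref{eq:problem} is $\kappa$-regular, and let $\Gamma\subseteq(0,\infty)$ be compact. There is $\kappa'>0$, depending only on $\kappa,N,\theta$ and $\Gamma$, such that for each $\gamma\in\Gamma$ the operator $T_\gamma$ has a fixed point $\bx_\gamma$ with
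\begin{equation}\label{eq:linreg}
\|\bx-\bx_\gamma\|\leq\kappa'\|\bx-T_\gamma\bx\|\quad\forall\bx\in\HH^{N-1}.
\end{equation}
Consequently, if $\bx_{n+1}=T_\gamma\bx_n$ for all $n$, then $p_n:=J_{\gamma A_1}x_n^1$ converges $R$-linearly to $x^*$.
\end{proposition}

\begin{proof}
Write the input of the $i$th resolvent in \eqref{eq:MT} as $y_i+\gamma a_i$ with $a_i\in A_iy_i$. Then
$$x^i=y_i+\gamma\sum_{l\leq i}a_l\quad(i<N),\qquad\gamma\sum_{l=1}^Na_l=y_1-y_N.$$
The point $\bx_\gamma$ with entries $x^*+\gamma\sum_{l\leq i}g_l$ is fixed by $T_\gamma$. The first identity and \eqref{eq:regular} give $\|\bx-\bx_\gamma\|\leq N(1+\gamma)\kappa\mathcal R$, and the second gives $\mathcal R\leq(1+\gamma^{-1})\sqrt N\theta^{-1}\|\bx-T_\gamma\bx\|$. This proves \eqref{eq:linreg}. By averagedness,
$$\|T_\gamma\bx-\bx_\gamma\|^2\leq\Bigl(1-\frac{1-\theta}{\theta\kappa'^2}\Bigr)\|\bx-\bx_\gamma\|^2,$$
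and the last claim follows from $\|p_n-x^*\|\leq\|\bx_n-\bx_\gamma\|$.
\end{proof}

For vectors $y_1,\dots,y_N\in\RR^N$, we write $\by=(y_1,\dots,y_N)$ and denote by $\Delta\by$ the $(N-1)\times N$ matrix with rows $y_i-y_N$, $i<N$. Matrices carry the Frobenius norm. The smallest singular value of $D\in\RR^{(N-1)\times N}$ is $\sigma(D):=\min_{\|v\|=1}\|v^\top D\|$. It is continuous in $D$, and
\begin{equation}\label{eq:sigma}
\sigma(D)\leq\|D-D'\|\quad\text{whenever}\quad\rank D'\leq N-2.
\end{equation}
We apply $\Delta$ and $\sigma$ pointwise to functions.

\section{Construction of the operators}\label{s:construction}

The construction depends on a set $\Omega\subseteq(0,1]^N$ and a number $\alpha$. We treat two cases together:
\begin{align*}
\text{Case R:}&\quad\Omega:=\{z\in(0,1]^N:z_i<\tfrac12\text{ for at most one }i\},&&\alpha:=1,\\
\text{Case L:}&\quad\Omega:=[\tfrac12,1]^N,&&\alpha:=0.
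\end{align*}
Case R is used for the main theorem, and Case L produces Lipschitz continuous operators. Integrals and $L^2$ norms $\|\cdot\|_2$ are taken with respect to Lebesgue measure on $\Omega$, normalized to have total mass one. Let
$$E:=L^2(\Omega;\RR^N),\qquad\HH:=\ell^2(\NN;E).$$
The $j$th entry of $x\in\HH$ is denoted $x^{[j]}$ and called its \emph{level $j$}. We regard the standard basis vectors $e_1,\dots,e_N$ of $\RR^N$ as constant functions in $E$.

For $a\in E$, define $G_ia:=z_ia+\alpha\langle a,e_i\rangle e_i$, and let $G_i$ act on $\HH$ level by level. On either space, set $|a|_i:=\langle G_ia,a\rangle^{1/2}$. Then
\begin{equation}\label{eq:G}
\|G_ia\|\leq\sqrt2\,|a|_i,\qquad|\langle a^{[j]},e_i\rangle|\leq\sqrt2\,|a|_i\quad\forall a\in\HH.
\end{equation}
The first inequality holds since $G_i$ is self-adjoint with $0\preceq G_i\preceq2\Id$. The second follows from $\alpha=1$ in Case R and from $z_i\geq\frac12$ in Case L.

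We first specify the solution. Set $\omega_i:=z_i^{-1}/\sum_lz_l^{-1}$ and $\omega:=\sum_i\omega_ie_i$. For $l\neq i$, we have $\omega_l/z_i\leq(z_i+z_l)^{-1}\leq2$ on $\Omega$. As $1-\omega_i=\sum_{l\neq i}\omega_l$, the function $(\omega-e_i)/z_i$ is bounded. Define
$$t^*:=\Bigl(1+\alpha\int\frac{1-\omega_i}{z_i}\Bigr)^{-1}\in(0,1],\qquad\xi:=t^*\omega,\qquad\zeta_i:=t^*\,\frac{\omega-e_i}{z_i}.$$
By the symmetry of $\Omega$, the number $t^*$ does not depend on $i$. Direct substitution gives
\begin{equation}\label{eq:cell}
t^*=1+\alpha\langle\zeta_i,e_i\rangle,\qquad G_i\zeta_i+e_i=\xi,\qquad\sum_{i=1}^N\zeta_i=0.
\end{equation}
None of the coordinate functions $\zeta_{i,l}$ of $\zeta_i$ vanishes on $\Omega$, so we may fix $\rho\in(0,\frac12]$ with
\begin{equation}\label{eq:rho}
8\rho\leq\min_{i,l}\|\sqrt{z_i}\,\zeta_{i,l}\|_2.
\end{equation}
Put $x^*:=(\rho^j\xi)_{j\in\NN}$ and $g_i:=(\rho^j\zeta_i)_{j\in\NN}$.

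For $s\geq0$, let $\tau_j(s):=\min\{\rho^j,\max\{0,2\rho^j-s/4\}\}$. Thus $\tau_j(s)=\rho^j$ for $s\leq4\rho^j$, and $\tau_j(s)=0$ for $s\geq8\rho^j$. We define $A_i$ through its inverse $F_i\colon\HH\to\HH$:
\begin{equation}\label{eq:A}
A_i:=F_i^{-1},\qquad(F_ia)^{[j]}:=G_ia^{[j]}+\tau_j(|a-g_i|_i)\,e_i.
\end{equation}

\begin{lemma}\label{l:operators}
In both cases, the operators \eqref{eq:A} are maximally monotone and $\frac18$-strongly monotone, and \eqref{eq:problem} is regular with solution $x^*$. In Case L, each $A_i$ is also single-valued on $\HH$ and $4$-Lipschitz.
\end{lemma}

\begin{proof}
The function $\tau_j$ has slope $-\frac14$ on $(4\rho^j,8\rho^j)$ and is constant on either side. These intervals are disjoint, so $\sum_j|\tau_j(s)-\tau_j(s')|\leq|s-s'|/4$. Together with \eqref{eq:G}, this gives
\begin{equation}\label{eq:F}
\begin{aligned}
\langle F_ia-F_ia',a-a'\rangle&\geq\bigl(1-\tfrac{\sqrt2}4\bigr)|a-a'|_i^2\geq\tfrac12|a-a'|_i^2,\\
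\|F_ia-F_ia'\|&\leq\bigl(\sqrt2+\tfrac14\bigr)|a-a'|_i\leq2|a-a'|_i.
\end{aligned}
\end{equation}
Hence $F_i$ is continuous and $\frac18$-cocoercive. It follows that $A_i$ is maximally monotone and $\frac18$-strongly monotone. In Case L, we have $|a|_i^2\geq\frac12\|a\|^2$, so $F_i$ is $\frac14$-strongly monotone. It is therefore a bijection with a $4$-Lipschitz inverse.

By \eqref{eq:cell}, $F_ig_i=x^*$ and $\sum_ig_i=0$. Take $(y_i,a_i)\in\gra A_i$, and set $\delta_i:=a_i-g_i$ and $\mathcal E:=\sum_i|\delta_i|_i$. By \eqref{eq:F}, $\|y_i-x^*\|\leq2\mathcal E$. The restriction of $\delta_i$ to $\{z_i\geq\frac12\}$ has norm at most $\sqrt2|\delta_i|_i$. On the rest of $\Omega$, we have $z_l\geq\frac12$ for all $l\neq i$, and there we use $\delta_i=\sum_la_l-\sum_{l\neq i}\delta_l$. This yields $\|\delta_i\|\leq\mathcal R+\sqrt2\mathcal E$. Now \eqref{eq:F} and \eqref{eq:pairing} give
$$\frac{\mathcal E^2}{2N}\leq\sum_i\langle y_i-x^*,\delta_i\rangle\leq\mathcal R\bigl(2\mathcal E+N\mathcal R+\sqrt2N\mathcal E\bigr).$$
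Thus $\mathcal E\leq C\mathcal R$ for a constant $C$ depending only on $N$, and \eqref{eq:regular} follows.
\end{proof}

For the rest of this section, fix a run for the operators \eqref{eq:A}. To an evaluation $y=J_{\gamma A_i}u$, we associate the vector $a:=(u-y)/\gamma$ and the scalars
\begin{equation}\label{eq:t}
t^{[j]}:=\alpha\langle a^{[j]},e_i\rangle+\tau_j(|a-g_i|_i).
\end{equation}
Since $y=F_ia$, we have
\begin{equation}\label{eq:resolvent}
a^{[j]}=\frac{u^{[j]}-t^{[j]}e_i}{z_i+\gamma},\qquad y^{[j]}=z_ia^{[j]}+t^{[j]}e_i=\frac{z_iu^{[j]}+\gamma t^{[j]}e_i}{z_i+\gamma}.
\end{equation}
We call the evaluation \emph{$j$-accurate} if $|a-g_i|_i<8\rho^j$. Let $n_j\in\NN\cup\{\infty\}$ be the first iteration containing a $j$-accurate evaluation of some operator. The sequence $(n_j)_{j\in\NN}$ is nondecreasing.

\begin{lemma}\label{l:chain}
For every $j\in\NN$, the following hold.
\begin{enumerate}[(i)]
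\item\label{chain:zero} Level $j$ vanishes in all vectors formed before iteration $n_j$. In particular, $\|p_n-x^*\|\geq\rho^j\|\xi\|_2$ for $n<n_j$.
\item\label{chain:all} If $n_{j+1}<\infty$, then iterations $n_j,\dots,n_{j+1}$ contain a $j$-accurate evaluation of each of the $N$ operators.
\item\label{chain:count} $j+1\leq q(n_j+1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $l\in\{1,\dots,N\}$. We claim that, before the first $j$-accurate evaluation of $A_l$, the $l$th coordinate of level $j$ vanishes in every vector of the run, including the vectors $a$. This holds for $\bx_0$ and is preserved by linear combinations. By \eqref{eq:resolvent}, it is preserved by evaluations of $A_i$ with $i\neq l$. For an evaluation of $A_l$ that is not $j$-accurate, \eqref{eq:t} and \eqref{eq:resolvent} give $t^{[j]}=-\alpha t^{[j]}\int(z_l+\gamma)^{-1}$. Hence $t^{[j]}=0$, and the property is again preserved. This proves the claim, and (\ref{chain:zero}) follows.

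Consider the first $(j+1)$-accurate evaluation, say of $A_i$. It is itself $j$-accurate. If, for some $l\neq i$, it were not preceded by a $j$-accurate evaluation of $A_l$, then the claim and \eqref{eq:rho} would give
$$|a-g_i|_i\geq\rho^j\|\sqrt{z_i}\,\zeta_{i,l}\|_2\geq8\rho^{j+1},$$
a contradiction. This proves (\ref{chain:all}). It also shows that the first $(j+1)$-accurate evaluation comes strictly after the first $j$-accurate one, which gives (\ref{chain:count}).
\end{proof}

Formula \eqref{eq:resolvent} shows that the levels of all outputs are rational functions of $z$. We keep track of their complexity as follows.

\begin{definition}[Order of a tuple]
A tuple $\by=(y_1,\dots,y_N)\in E^N$ has \emph{order $m$} if $y_i=P_i/Q$ for all $i$, where $P_i$ is an $\RR^N$-valued polynomial of total degree at most $m$, and $Q$ is a product of at most $m$ factors of the form $(z_l+\gamma)/(1+\gamma)$ with $l\in\{1,\dots,N\}$ and $\gamma>0$. These numbers $\gamma$ are called the \emph{stepsizes} of the tuple.
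\end{definition}

Since $0<Q\leq1$ on $[0,1]^N$, the values $y_i(0)$ are well defined, although $0\notin\Omega$.

Now let $k\geq1$ with $n_{k+1}<\infty$. We call iterations $n_k,\dots,n_{k+1}$ the \emph{$k$th window}. By Lemma~\ref{l:chain}(\ref{chain:all}), we can select in this window a $k$-accurate evaluation of each $A_i$, with output $y_i$. For $1\leq h\leq k$, define
$$\by^h=(y_1^h,\dots,y_N^h):=\rho^{h-k}\bigl(y_1^{[k-h]},\dots,y_N^{[k-h]}\bigr).$$
Let $\bt^h$ be the vector listing the scalars $\rho^{h-k}t^{[k-h]}$ of \emph{all} evaluations in the window, and let $t_i^h$ be its entry for the selected evaluation of $A_i$.

For any real vector $\bt$ of the same length, we can replay the window in the space $E$. We start from zero stored vectors, keep all indices, stepsizes and coefficients, and replace each evaluation by the map
\begin{equation}\label{eq:replay}
u\mapsto\frac{z_iu+\gamma te_i}{z_i+\gamma},
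\end{equation}
where $t$ is the corresponding entry of $\bt$. Let $\bs(\bt)\in E^N$ be the tuple of outputs of the $N$ selected evaluations in this replay. The map $\bt\mapsto\bs(\bt)$ is linear.

\begin{lemma}\label{l:window}
There is a constant $C_0\geq1$, depending only on $N$, such that the following hold for $1\leq h\leq k$.
\begin{enumerate}[(i)]
\item\label{window:order} Every linear combination of $\by^1,\dots,\by^h$ has order $q(n_{k+1}-n_{k-h}+1)$, with stepsizes taken from iterations $0,\dots,n_{k+1}$. Moreover, $y_i^h(0)=t_i^he_i$.
\item\label{window:bounds} For all $i$,
$$|t_i^h-t^*|\leq8\alpha\rho^h,\qquad\Bigl\|\frac{y_i^h-t_i^he_i}{\sqrt{z_i}}\Bigr\|_2\leq C_0,\qquad\|\Delta\by^h\|_2\leq C_0\rho^h.$$
\item\label{window:rank} There are functions $U\colon\Omega\to\RR^{(N-1)\times d}$ and $X^h\colon\Omega\to\RR^{d\times N}$, with $U$ independent of $h$, such that
$$\Delta\by^h=UX^h+\Delta\bs(\bt^h).$$
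\end{enumerate}
\end{lemma}

\begin{proof}
(\ref{window:order}) At the start of iteration $n_{k-h}$, all levels $j\geq k-h$ of the stored vectors vanish. Suppose that, at some later point, these levels of all vectors formed so far have a common denominator $Q$ and numerators of degree at most $m$. By \eqref{eq:resolvent}, after one more evaluation they have the common denominator $Q\cdot(z_i+\gamma)/(1+\gamma)$ and numerators of degree at most $m+1$. Linear combinations preserve this form, so the first claim follows by induction. Setting $z=0$ in the last expression of \eqref{eq:resolvent} gives the second.

(\ref{window:bounds}) Let $a$ be the vector associated with the selected evaluation of $A_i$, and put $\hat a:=\rho^{h-k}a^{[k-h]}$. Since $|a-g_i|_i<8\rho^k\leq4\rho^{k-h}$, we have
$$|\hat a-\zeta_i|_i\leq8\rho^h,\qquad t_i^h=1+\alpha\langle\hat a,e_i\rangle,\qquad y_i^h=G_i\hat a+e_i=z_i\hat a+t_i^he_i.$$
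The first bound follows from \eqref{eq:cell} and the definition of $|\cdot|_i$. The second follows from $\|\sqrt{z_i}\,\hat a\|_2\leq|\zeta_i|_i+8$. For the third, note that $\|y_i^h-\xi\|_2=\|G_i(\hat a-\zeta_i)\|_2\leq8\sqrt2\rho^h$ for every $i$.

(\ref{window:rank}) Let the rows of $X^h$ be the levels $k-h$ of the entries of $\bx_{n_k}$, multiplied by $\rho^{h-k}$. By \eqref{eq:resolvent}, the tuple $\by^h$ is obtained by replaying the window with the scalars $\bt^h$, starting from these rows in place of zero. The replay is jointly linear in the starting vectors and the scalars. Hence $\by^h-\bs(\bt^h)$ is the result of starting from $X^h$ with all scalars zero. In that replay, vectors are only added and multiplied by scalar functions of $z$ that do not depend on $h$. This gives the required matrix $U$.
\end{proof}

\section{Minimal lifting for linear convergence}\label{s:main}

We call a tuple $\by$ of some order \emph{admissible} if there are $t_1,\dots,t_N\in[t^*/3,2]$ such that
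\begin{equation}\label{eq:admissible}
y_i(0)=t_ie_i,\qquad\Bigl\|\frac{y_i-t_ie_i}{\sqrt{z_i}}\Bigr\|_2\leq2C_0\quad(i=1,\dots,N),\qquad\|\Delta\by\|_2\leq2C_0.
\end{equation}
The proof of the main theorem plays two facts against each other. The first is that, in Case R, the differences of an admissible tuple of given order cannot be arbitrarily close to having rank $N-2$. The bound is uniform in the stepsizes, and this is the reason for the shape of $\Omega$.

\begin{lemma}\label{l:rigid}
In Case R, for every $m\geq1$ there is $\psi(m)>0$ such that $\|\sigma(\Delta\by)\|_2\geq\psi(m)$ for every admissible tuple $\by$ of order $m$.
\end{lemma}

\begin{proof}
Suppose there is a sequence of admissible tuples of order $m$ along which $\|\sigma(\Delta\by)\|_2\to0$. Write each factor of the denominator as $\beta+(1-\beta)z_l$ with $\beta=\gamma/(1+\gamma)\in(0,1)$. Since $Q\leq1$ and $z_i\leq1$, the numerators satisfy $\|P_i\|_2\leq\|y_i\|_2\leq2+2C_0$, and they lie in a finite-dimensional space. After passing to a subsequence, we may assume that the number of factors and their indices $l$ are constant, that each $\beta$ converges in $[0,1]$, and that the $P_i$ and $t_i$ converge.

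The limiting denominator is positive on $\Omega$. Hence the tuples converge pointwise on $\Omega$ to a tuple of rational functions, which we again denote by $\by$. We likewise denote the limiting scalars by $t_i\geq t^*/3$. Fatou's lemma gives
\begin{equation}\label{eq:limit}
\sigma(\Delta\by)=0\ \text{ a.e.\ on }\Omega,\qquad\int z_i\|v_i\|^2<\infty,\quad\text{where}\quad v_i:=\frac{y_i-t_ie_i}{z_i}.
\end{equation}

We claim that $v_i$ has no pole on $[0,1]^N$. A limiting factor equals $z_l$ if $\beta=0$, and is positive on $[0,1]^N$ otherwise. Thus
$$v_i=\frac{\tilde P}{z_1^{k_1}\cdots z_N^{k_N}\,\tilde Q},$$
where $\tilde P$ and $\tilde Q$ are polynomials, $\tilde Q>0$ on $[0,1]^N$, and $k_1,\dots,k_N\in\NN$. After cancelling, we may assume that $z_l$ does not divide $\tilde P$ whenever $k_l\geq1$. Suppose $k_l\geq1$ for some $l$. Then $\tilde P$ does not vanish identically on the hyperplane $z_l=0$. It is therefore nonzero at some point $\bar z$ with $\bar z_l=0$ and all other coordinates in $(\frac12,1)$. All points $z$ near $\bar z$ with $z_l>0$ belong to $\Omega$ and satisfy $z_i\geq z_l$. At such points,
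$$z_i\|v_i(z)\|^2\geq c\,z_l^{1-2k_l}\geq c/z_l$$
for some $c>0$. This contradicts the integrability in \eqref{eq:limit}, and the claim follows.

Consequently, $y_i=t_ie_i+z_iv_i$ has no pole on $[0,1]^N$, and $y_i(0)=t_ie_i$. The determinant of the first $N-1$ columns of $\Delta\by$ is then a rational function with value $t_1\cdots t_{N-1}\neq0$ at the origin. By \eqref{eq:limit}, it vanishes almost everywhere on $\Omega$, hence identically. This is a contradiction.
\end{proof}

The second fact is that a linearly convergent run with lifting at most $N-2$ produces admissible tuples whose differences are very close to having rank $N-2$. Fix an integer $h_*\geq1$ with $8\rho^{h_*}\leq t^*/4$.

\begin{proposition}\label{p:lowrank}
In Case R or Case L, suppose that the estimates of a run with lifting $d\leq N-2$ converge $R$-linearly to $x^*$. Then there are an integer $W\geq1$, a constant $C_1\geq1$ and infinitely many $k$ with $n_{k+1}\leq C_1k$ that have the following property. For any integers
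$$h_*\leq h_0<h_1<\dots<h_W\leq k,$$
there are $\nu\in\{0,\dots,W\}$ and an admissible tuple $\by$ of order $2Wh_\nu$, with stepsizes taken from iterations $0,\dots,n_{k+1}$, such that
\begin{equation}\label{eq:lowrank}
\|\sigma(\Delta\by)\|_2\leq C_1\rho^{h_{\nu+1}}.
\end{equation}
Here the right-hand side is understood to be zero when $\nu=W$.
\end{proposition}

\begin{proof}
Suppose $\|p_n-x^*\|\leq Cr^n$ with $r\in(0,1)$. By Lemma~\ref{l:chain}(\ref{chain:zero}), every $n_j$ is finite and $n_j=O(j)$. Choose an integer $K\geq1$ with $n_j-Kj\to-\infty$. This sequence attains a new minimum infinitely often, so there are infinitely many $k\geq1$ such that
\begin{equation}\label{eq:pliss}
n_{k+1}-n_j\leq K(k+1-j)\quad\forall j\leq k.
\end{equation}
(This selection is the one used in Pliss' lemma \cite{Pliss}.) Set
$$W:=q(K+1),\qquad C_1:=\max\{n_0+2K,\,W4^WC_0\}.$$
For any $k$ satisfying \eqref{eq:pliss}, we have $n_{k+1}\leq C_1k$, and the $k$th window contains at most $W$ evaluations.

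The $W+1$ vectors $\bt^{h_0},\dots,\bt^{h_W}$ have length at most $W$. Hence $\sum_sc_s\bt^{h_s}=0$ for some scalars $c_0,\dots,c_W$, not all zero. By Lemma~\ref{l:window}(\ref{window:rank}) and the linearity of $\bs$,
\begin{equation}\label{eq:dependence}
\sum_{s=0}^Wc_s\Delta\by^{h_s}=U\sum_{s=0}^Wc_sX^{h_s}.
\end{equation}
This matrix has rank at most $d\leq N-2$ almost everywhere on $\Omega$.

Choose $\nu$ to maximize $4^{-\nu}|c_\nu|$, and rescale so that $c_\nu=1$. Then $|c_s|\leq4^{s-\nu}$ for all $s$. In particular, $\sum_{s<\nu}|c_s|\leq\frac13$. Define
$$\by:=\sum_{s\leq\nu}c_s\by^{h_s},\qquad t_i:=\sum_{s\leq\nu}c_st_i^{h_s}.$$
By Lemma~\ref{l:window}(\ref{window:order}) and \eqref{eq:pliss}, the tuple $\by$ has order $q(K(h_\nu+1)+1)\leq2Wh_\nu$, its stepsizes are as required, and $y_i(0)=t_ie_i$. By Lemma~\ref{l:window}(\ref{window:bounds}) and the choice of $h_*$, all $t_i^{h_s}$ lie in $[\frac34t^*,\frac54t^*]$. Therefore
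$$\tfrac13t^*=\tfrac34t^*-\tfrac13\cdot\tfrac54t^*\leq t_i\leq\tfrac43\cdot\tfrac54t^*\leq2.$$
The two norm bounds in \eqref{eq:admissible} follow from Lemma~\ref{l:window}(\ref{window:bounds}) and $\sum_{s\leq\nu}|c_s|\leq\frac43$. Thus $\by$ is admissible. Finally, comparing $\Delta\by$ with the matrix \eqref{eq:dependence} by means of \eqref{eq:sigma} gives
$$\|\sigma(\Delta\by)\|_2\leq\sum_{s>\nu}|c_s|\,\|\Delta\by^{h_s}\|_2.$$
The sum is empty if $\nu=W$, and is at most $W4^WC_0\rho^{h_{\nu+1}}$ otherwise.
\end{proof}

Combining the two facts gives the main result.

\begin{theorem}[Minimal lifting for linear convergence]\label{t:main}
Let $N\geq3$. There are maximally monotone, $\frac18$-strongly monotone operators $A_1,\dots,A_N$ on a separable Hilbert space such that \eqref{eq:problem} is regular, with solution $x^*$, and the estimates of every run with lifting $d\leq N-2$ satisfy
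\begin{equation}\label{eq:main}
\limsup_{n\to\infty}\|p_n-x^*\|^{1/n}\geq1.
\end{equation}
Consequently, the least lifting with which $R$-linear convergence can be achieved on all regular problems is $N-1$.
\end{theorem}

\begin{proof}
Take the operators \eqref{eq:A} in Case R. By Lemma~\ref{l:operators}, only \eqref{eq:main} remains to be proved. If it fails, then the estimates converge $R$-linearly. Let $W$ and $C_1$ be as in Proposition~\ref{p:lowrank}. Starting from $h_0:=h_*$, choose integers $h_{\nu+1}>h_\nu$ such that
$$C_1\rho^{h_{\nu+1}}<\psi(2Wh_\nu)\quad\text{for }\nu=0,\dots,W-1.$$
These integers do not depend on $k$, so Proposition~\ref{p:lowrank} can be applied with some $k\geq h_W$. It gives an index $\nu$ and an admissible tuple of order $2Wh_\nu$ with $\|\sigma(\Delta\by)\|_2<\psi(2Wh_\nu)$. This contradicts Lemma~\ref{l:rigid}. The final assertion follows from \eqref{eq:main} and Proposition~\ref{p:MT}.
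\end{proof}

\begin{remark}
A problem with the property in Theorem~\ref{t:main} must be infinite-dimensional. In finite dimensions, $x^*$ lies in the span of finitely many outputs of the Malitsky--Tam algorithm. A run with a large enough $q$ and coefficients tailored to the problem can therefore return $x^*$ in one iteration.
\end{remark}

In finite dimensions, the appropriate statement concerns rates that are uniform in the dimension, such as the one in Proposition~\ref{p:MT}. By a \emph{method}, we mean a deterministic rule that produces a run, with fixed $d$ and $q$, by selecting indices, stepsizes and coefficients as functions of the inner products of the outputs computed so far. The functions may change from step to step.

\begin{corollary}[No dimension-free linear rate]\label{c:finite}
There are $\tilde\kappa,M>0$, depending only on $N$, with the following property. For every method with lifting $d\leq N-2$, every $C>0$ and every $r\in(0,1)$, there is a $\tilde\kappa$-regular problem on a finite-dimensional space, with $\frac18$-strongly monotone operators and $\|x^*\|+\sum_i\|g_i\|\leq M$, on which $\|p_n-x^*\|>Cr^n$ for some $n$.
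\end{corollary}

\begin{proof}
Apply the method to the problem of Theorem~\ref{t:main}. Let $\kappa$ be its regularity constant, set $M:=\|x^*\|+\sum_i\|g_i\|$, and choose $n$ with $\|p_n-x^*\|>Cr^n$. Let $V$ be the span of $x^*,g_1,\dots,g_N$ and the outputs of iterations $0,\dots,n$, and let $\Pi$ be the orthogonal projection onto $V$. Define operators on $V$ by
$$\gra\tilde A_i:=\{(\Pi y,\Pi a):(y,a)\in\gra A_i,\ y+a\in V\}.$$
If $y+a\in V$ and $y'+a'\in V$, then
\begin{equation}\label{eq:compress}
\langle\Pi(y-y'),\Pi(a-a')\rangle=\langle y-y',a-a'\rangle+\|(\Id-\Pi)(y-y')\|^2.
\end{equation}
Hence $\tilde A_i$ is $\frac18$-strongly monotone. Since $\Id+\tilde A_i$ is onto $V$, it is maximally monotone by Minty's theorem. Its graph contains $(x^*,g_i)$ and every pair $(y,a)$ arising from an evaluation of $A_i$ in iterations $0,\dots,n$. The method therefore returns the same $p_n$ on the new problem.

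To verify regularity, take $(y_i,a_i)\in\gra A_i$ with $y_i+a_i\in V$, and put $v_i:=(\Id-\Pi)y_i=-(\Id-\Pi)a_i$. Let $\tilde{\mathcal D}$ and $\tilde{\mathcal R}$ be the left-hand side and the residual in \eqref{eq:regular} for the projected pairs. By \eqref{eq:compress} and \eqref{eq:pairing}, $\sum_i\|v_i\|^2\leq\tilde{\mathcal R}\tilde{\mathcal D}$. Regularity of the original problem now gives
$$\tilde{\mathcal D}\leq\kappa\Bigl(\tilde{\mathcal R}+3\sum_i\|v_i\|\Bigr)\leq\kappa\tilde{\mathcal R}+3\kappa\sqrt{N\tilde{\mathcal R}\tilde{\mathcal D}}.$$
Thus $\tilde{\mathcal D}\leq\tilde\kappa\tilde{\mathcal R}$ with $\tilde\kappa:=2\kappa+9N\kappa^2$.
\end{proof}

\section{Lipschitz continuous operators}\label{s:lipschitz}

We turn to the assumptions under which \cite[Corollary~5.5]{AST} gives linear convergence of the relocated Malitsky--Tam algorithm. Here, a resolvent with a small stepsize approximates a forward evaluation, and this can replace lifting. To measure the cost, we call a run \emph{$b$-bounded}, where $b\geq1$, if all its stepsizes are at least $e^{-b}$ and all its coefficients have absolute value at most $e^b$.

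The upper bounds come from an inexact forward-backward iteration. Their hypotheses include both cases of \cite[Corollary~5.5]{AST}.

\begin{proposition}\label{p:upper}
Let $A_1,\dots,A_{N-1}\colon\HH\to\HH$ be monotone and $L$-Lipschitz, and let $A_N$ be maximally monotone, on any real Hilbert space. Suppose that $A_N$ or $\sum_{i<N}A_i$ is $\mu$-strongly monotone. Then \eqref{eq:problem} has a unique solution $x^*$, and the following hold.
\begin{enumerate}[(i)]
\item\label{upper:one} There is a run with lifting $1$ whose estimates converge $R$-linearly to $x^*$. In iteration $n$, it evaluates each resolvent once, with stepsize $e^{-n}$ for $A_1,\dots,A_{N-1}$ and a constant stepsize for $A_N$.
\item\label{upper:three} There are $b_0,c,C>0$ such that, for each $b\geq b_0$, some $b$-bounded run with lifting $3$ and $q=1$ satisfies
$$\|p_n-x^*\|\leq C\exp\bigl(-c\min\{n,\sqrt{bn}\}\bigr)\quad\forall n\in\NN.$$
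\end{enumerate}
The stepsizes and coefficients of these runs depend only on $N,L,\mu$ and, in (\ref{upper:three}), on $b$.
\end{proposition}

\begin{proof}
We may assume $L>0$. Let $\eta:=\min\{1,\mu/(NL)^2\}$. The map $J_{\eta A_N}(\Id-\eta\sum_{i<N}A_i)$ is Lipschitz with constant $\beta:=(1+\eta\mu)^{-1/2}$ if $A_N$ is $\mu$-strongly monotone, and with constant $\beta:=(1-\eta\mu)^{1/2}$ in the other case. Its unique fixed point $x^*$ is the unique solution.

For $i<N$, $x\in\HH$ and $\lambda>0$, consider the update
\begin{equation}\label{eq:inner}
y=J_{\lambda A_i}(x+\lambda a),\qquad a^+=a+\lambda^{-1}(x-y).
\end{equation}
Here $a^+=A_iy$ and $x=J_{\lambda A_i}(x+\lambda A_ix)$. Hence $\|a^+-A_ix\|\leq L\|y-x\|\leq\lambda L\|a-A_ix\|$. Starting from $x_0=0$, set
$$x_{k+1}:=J_{\eta A_N}\Bigl(x_k-\eta\sum_{i<N}a_{k,i}\Bigr),$$
where $a_{k,i}$ is the result of $m_k$ updates \eqref{eq:inner} with $x=x_k$ and $\lambda=\lambda_k$, starting from $a=0$. If $(\lambda_kL)^{m_k}\leq(1+L)e^{-k/2}$ for all $k$, then
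$$\|x_{k+1}-x^*\|\leq(\beta+C'e^{-k/2})\|x_k-x^*\|+C'e^{-k/2},$$
where $C'$ depends only on the problem. For any $r\in(\max\{\beta,e^{-1/2}\},1)$, it follows that $r^{-k}\|x_k-x^*\|$ is bounded by a constant depending only on $r$ and the problem.

For (\ref{upper:one}), take $m_k=1$ and $\lambda_k=e^{-k}$, and store only $x_k$. For (\ref{upper:three}), take
$$b_0:=\max\{1,2\log L,\log(1/\eta)\},\qquad\lambda_k:=e^{-b},\qquad m_k:=\lceil(k+1)/b\rceil.$$
Then $(\lambda_kL)^{m_k}\leq e^{-k/2}$. Count each evaluation as one iteration, and store $x_k$, the current vector $a$ and the running sum of the $a_{k,i}$. This run is $b$-bounded. It computes $x_k$ within $Nk(1+k/b)$ iterations, so taking the latest $x_k$ as the estimate gives the stated bound.
\end{proof}

For the lower bounds, we use Case L. Lemma~\ref{l:rigid} is replaced by an explicit estimate, which now depends on the stepsizes.

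\begin{lemma}\label{l:quantitative}
In Case L, there is $C>0$, depending only on $N$, with the following property. If $\by$ has order $m\geq1$, its stepsizes are at least $e^{-b}$ with $b\geq1$, and $y_i(0)=t_ie_i$ for all $i$, then
$$\|\sigma(\Delta\by)\|_2\,\|\Delta\by\|_2^{N-2}\geq e^{-Cmb}\,|t_1\cdots t_{N-1}|.$$
\end{lemma}

\begin{proof}
There is $C_2\geq1$, depending only on $N$, such that every scalar or matrix polynomial $f$ of total degree at most $m$ satisfies
\begin{equation}\label{eq:legendre}
\sup_{z\in[0,1]^N}\|f(z)\|\leq C_2^m\|f\|_2.
\end{equation}
To see this, expand $f$ in products of the orthonormal Legendre polynomials of $[\frac12,1]$. There are at most $(m+1)^N$ terms, and the polynomial of degree $k$ is bounded by $\sqrt{2k+1}\,6^k$ on $[0,1]$.

Let $Q$ be the denominator of $\by$, and let $P$ be the square polynomial matrix formed by the first $N-1$ columns of $Q\Delta\by$. On $\Omega$, we have $\|P\|\leq C_2^m\|\Delta\by\|_2$ by \eqref{eq:legendre}, and the smallest singular value of $P$ is at most $\sigma(\Delta\by)$. Hence
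$$\|\det P\|_2\leq\|\sigma(\Delta\by)\|_2\bigl(C_2^m\|\Delta\by\|_2\bigr)^{N-2}.$$
On the other hand, $\det P(0)=Q(0)^{N-1}t_1\cdots t_{N-1}$ and $Q(0)\geq(1+e^b)^{-m}\geq e^{-2mb}$. Applying \eqref{eq:legendre} to $\det P$, which has degree at most $(N-1)m$, gives the result.
\end{proof}

\begin{theorem}[Rates below minimal lifting for Lipschitz operators]\label{t:lipschitz}
Let $N\geq3$. There are $4$-Lipschitz, $\frac18$-strongly monotone operators $A_1,\dots,A_N$ on a separable Hilbert space such that the following hold for every run with lifting $d\leq N-2$.
\begin{enumerate}[(i)]
\item\label{lip:steps} If the estimates converge $R$-linearly to the solution $x^*$, then there is $c>0$ such that, for infinitely many $n$, some stepsize in iterations $0,\dots,n$ is at most $\exp(-n^c)$.
\item\label{lip:rate} If the run is $b$-bounded, then
$$\|p_n-x^*\|\geq\exp\bigl(-C\min\{n,\sqrt{bn}\}\bigr)\quad\forall n\geq1,$$
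where $C$ depends only on $N$ and $q$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take the operators \eqref{eq:A} in Case L, so that $t^*=1$.

(\ref{lip:steps}) Let $W$, $C_1$ and $k$ be as in Proposition~\ref{p:lowrank}. Let $b\geq1$ be the least number such that all stepsizes in iterations $0,\dots,n_{k+1}$ are at least $e^{-b}$. By Lemma~\ref{l:quantitative} and \eqref{eq:admissible}, any tuple supplied by the proposition satisfies $\|\sigma(\Delta\by)\|_2\geq\exp(-C_3bh_\nu)$, where $C_3$ depends only on $N$ and $W$. Comparing this with \eqref{eq:lowrank}, we find that $\nu<W$ and $h_{\nu+1}\leq C_4bh_\nu$, where $C_4\geq1$ depends only on $N$, $W$ and $C_1$.

This is impossible for the integers $h_s:=h_*\Lambda^s$ with $\Lambda:=\lceil C_4b\rceil+1$. They must therefore violate the hypothesis $h_W\leq k$, so that $h_*\Lambda^W>k\geq n_{k+1}/C_1$. By Lemma~\ref{l:chain}(\ref{chain:count}), $n_{k+1}\to\infty$ as $k\to\infty$. It follows that $b\geq n_{k+1}^{1/(2W)}>1$ for all sufficiently large $k$ given by the proposition. This proves (\ref{lip:steps}) with $c=1/(2W)$.

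(\ref{lip:rate}) In this part, $C$ denotes a constant that depends only on $N$ and $q$ and may change from line to line. Let $k\geq1$ with $n_{k+1}<\infty$, and let $\ell_k:=n_{k+1}-n_k+1$ be the number of iterations in the $k$th window. We apply Lemma~\ref{l:window} with $h=k$. Since $\alpha=0$, the entries of $\bt^k$ lie in $[0,1]$, and $t_i^k=1$ for all $i$.

By the induction in Lemma~\ref{l:window}(\ref{window:order}), the tuple $\bs:=\bs(\bt^k)$ has order $q\ell_k$ and satisfies $s_i(0)=e_i$. The output in \eqref{eq:replay} is a pointwise convex combination of $u$ and $te_i$, and each linear combination in the replay has at most $N+q$ terms. Hence, on $\Omega$,
$$\|s_i(z)\|\leq\bigl((N+q)e^b\bigr)^{(q+1)\ell_k}\leq e^{Cb\ell_k}.$$
By Lemma~\ref{l:window}(\ref{window:rank}), the matrix $\Delta\bs-\Delta\by^k$ has rank at most $N-2$. Lemma~\ref{l:quantitative}, \eqref{eq:sigma} and Lemma~\ref{l:window}(\ref{window:bounds}) now give
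$$e^{-Cb\ell_k}\leq\|\sigma(\Delta\bs)\|_2\leq\|\Delta\by^k\|_2\leq C_0\rho^k.$$
Thus $k\leq Cb\ell_k$. If $n_j<\infty$, then summing over $1\leq k<j$ yields $j(j-1)\leq Cb(n_j+j)$. Together with Lemma~\ref{l:chain}(\ref{chain:count}), this implies
$$j\leq C\min\Bigl\{n_j+1,\sqrt{b(n_j+1)}\Bigr\}.$$
Given $n\geq1$, let $j$ be the least index with $n_j>n$. Either $j=0$ or $n_{j-1}\leq n$, so $j\leq C\min\{n,\sqrt{bn}\}$. The result follows from Lemma~\ref{l:chain}(\ref{chain:zero}).
\end{proof}

\begin{remark}
Theorem~\ref{t:lipschitz}(\ref{lip:steps}) places no restriction on the coefficients. In particular, when the stepsizes lie in a compact subset of $(0,\infty)$, the lifting $N-1$ in \cite[Corollary~5.5]{AST} is optimal. For $3\leq d\leq N-2$ and $b\geq b_0$, Theorem~\ref{t:lipschitz}(\ref{lip:rate}) and Proposition~\ref{p:upper}(\ref{upper:three}) agree in their dependence on both $n$ and $b$, up to constant factors in the exponent.
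\end{remark}

\section{Conclusion}\label{s:conclusion}

We have shown that the value $N-1$, known as the minimal lifting of stationary frugal splittings, is also the minimal lifting for linear convergence under an error bound. This remains true for arbitrary stepsizes and coefficients and any bounded number of resolvent evaluations per iteration. For Lipschitz continuous, strongly monotone operators, lifting can be removed without losing linear convergence, but in general only by means of rapidly vanishing stepsizes.

Two questions remain open. The compactness argument in Lemma~\ref{l:rigid} gives no explicit bound, so Theorem~\ref{t:main} does not identify the best rate attainable with lifting $d\leq N-2$ and unrestricted parameters. It would also be of interest to know whether the theorem holds for subdifferentials. Our proof relies on the fact that the accuracy test in \eqref{eq:A} changes the output only by multiples of $e_i$, whereas the gradient of such a test would reveal further information about the solution.

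\end{document}
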